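# The Price of Private Representations in Team Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study team Markov games in which each player approximates the optimal $Q$-function within a function class of its own, unknown to its teammates. Every class contains the optimal $Q$-function, and all states, actions and rewards are public. Under standard completeness and coverage conditions, a team with a common class has regret of order $\sqrt T$. We prove that with private classes the minimax regret is of order $T^{3/5}$, up to logarithmic factors. More generally, if the players may exchange $B\le T$ bits between steps, it is of order $T^{3/4}/(B+T^{3/5})^{1/4}$. The upper bound is attained by a deterministic model-free algorithm, for any number of players and on arbitrary state-spaces. The lower bound holds for two players with two actions each, whatever conventions and random bits they share.

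---

Agents with a common goal must both find good joint actions and select the same one. In a finite team Markov game these two tasks can be separated, because the players eventually identify the optimal joint actions and can settle on one of them in each state.

Boutilier [6] discussed conventions and learning as means of making this selection. Wang and Sandholm [19] obtained almost sure convergence to optimal play by combining a model-based learner with biased adaptive play. Melo and Ribeiro [14] proposed a model-free counterpart, coordinated $Q$-learning (CQL). They closed by asking how compact representations of large state-spaces affect coordination from the history of play. Their later work [15] gives an asymptotic coordination mechanism for infinite state-spaces, given knowledge of the optimal $Q$-function.

Regret bounds for teams with private rewards or hidden actions were given by Chang and Lu [8] for linear contextual bandits, and by Xu, Bi and Chang [21] for tabular games. There the players share the representation. In distributed bandit learning [20], communication serves to pool samples. In collaborative prediction [9], the parties have different features, but they confer about each instance before predicting.

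In this paper, we answer the question of [14] for players whose representations differ, as happens when agents are built separately. Each player sees all the data and could control the whole team with regret $\tilde O(\sqrt T)$. However, when two joint actions are nearly tied, different approximators may rank them differently, and the state may never recur. We show that the best achievable regret, with $B\le T$ bits of free communication between steps, is

$$\tilde\Theta\left(\frac{T^{3/4}}{(B+T^{3/5})^{1/4}}\right).$$

A team that relies on the history of play alone therefore pays $\tilde\Theta(T^{3/5})$. Recovering the centralized rate takes a nearly linear number of bits. To our knowledge, neither the rate nor any polynomial separation between common and private representations was known.

Section 1 sets up the model. Section 2 presents the algorithm and bounds its regret, and Section 3 proves the matching lower bound. Section 4 discusses the scope of the results.

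## 1 Team Markov games and private representations

### 1.1 Team Markov games

A team Markov game has $N\ge2$ players, a measurable state-space $\mathcal X$ and a discount factor $\gamma\in[0,1)$. Player $k$ has a finite set $\mathcal A^k$ of at least two actions. We write $\mathcal A=\times_k\mathcal A^k$ and $K=|\mathcal A|$.

At time $t$ the players observe $X_t$ and simultaneously choose the components of $A_t$. The common reward $R_t$ and the next state $X_{t+1}$ are drawn from an unknown law that depends only on $(X_t,A_t)$. We write $\mathsf P_a(x,\cdot)$ for the transition kernel. Rewards are scaled to lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

The optimal $Q$-function $Q^*$ is the fixed point of the operator

$$(\mathbf Hf)(x,a)=\mathbb E\Big[R_t+\gamma\max_bf(X_{t+1},b)\;\Big|\;X_t=x,\ A_t=a\Big].$$

Let $V^*(x)=\max_aQ^*(x,a)$ and $g(x,a)=V^*(x)-Q^*(x,a)$. The *regret* is

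$$\mathrm{Reg}(T)=\sum_{t=1}^Tg(X_t,A_t).$$

We use a quantitative form of the requirement that all states keep being visited. Let $\mathscr H_t$ be the history up to and including $(X_t,A_t)$, and write $\mu(v)=\int v\,d\mu$. The game has *coverage constant* $C\in\mathbb N$ if there is a probability measure $\mu$ such that, for all measurable $v\ge0$ and however the team plays,

$$\mathbb E[v(X_{t+1})\mid\mathscr H_t]\le C\mu(v),\qquad \mathbb E\Big[\sum_{j=1}^Cv(X_{t+j})\;\Big|\;\mathscr H_t\Big]\ge\mu(v).\tag{1.1}$$

Both inequalities are required from every state and joint action. The first is the bounded-density condition of [16]. Condition (1.1) holds when the transition densities are bounded above and away from zero. It also holds in every finite game that is irreducible under all stationary joint strategies. The players do not know $\mu$.

### 1.2 Private representations

A *representation of size $M$* for player $k$ is a pair of sets $\mathcal F^k,\mathcal G^k$, each consisting of at most $M$ measurable functions $\mathcal X\times\mathcal A\to[0,1]$, such that

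$$Q^*\in\mathcal F^k,\qquad\mathbf Hf\in\mathcal G^k\ \text{ for all }f\in\mathcal F^k.$$

These are the usual realizability and completeness conditions [12]. For $\gamma=0$ one can take $\mathcal G^k=\mathcal F^k$. The representation is compact when $\log M$ is small. It is *private* in that only player $k$ knows it.

### 1.3 Strategies

The players may agree on any strategy before receiving their representations. Each action may depend on the player's own representation, on the current state, and on all past states, joint actions, rewards and messages. It may also depend on private and shared random bits.

With a *budget* of $B$ bits, the players may also broadcast bits after a step, before the next state is revealed. Public information determines who speaks and when a conversation ends. At most $B$ bits are sent during the $T$ steps. For $B=0$, the players learn about one another only from the history of play, as in [14].

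Logarithms are natural unless a base is shown.

## 2 The aligned threshold play algorithm

Aligned threshold play (ATP) has two parameters, a tolerance $\tau\in(0,1]$ and a number $m\le T$ of comparisons.

The following heuristic explains the rate. Rewards identify $Q^*$ to within about $T^{-1/2}$. Spreading a decision threshold over a range $\tau$ costs $T\tau$ and leaves about $\sqrt T/\tau$ miscoordinated steps. Since all classes contain $Q^*$, a disagreement between two players shows them in which direction to correct their estimates, and $m$ comparisons shrink the disagreement by a factor $\sqrt m$. If comparisons must be conveyed through actions, the total cost is $T\tau+\sqrt{T/m}/\tau+m$. Its minimum has order $T^{3/5}$.

Throughout this section $T\ge2$ and $\ell=\log(3NM^2T^2)$. The letter $c$ denotes quantities bounded by a polynomial in $K$, $C$ and $1/(1-\gamma)$.

### 2.1 Playing the game

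For $f:\mathcal X\times\mathcal A\to[0,1]$, define the gap and the *score*

$$g_f(x,a)=\max_bf(x,b)-f(x,a),\qquad s_f(x,a)=\frac{\tau}{\tau+g_f(x,a)}.$$

Scores are unnormalized inverse-gap weights [1, 18]. Their upper level sets are sets of $\varepsilon$-optimal actions, like those defining the virtual games of [14, 19].

Player $k$ holds a distribution $w^k$ on $\mathcal F^k$ and uses the averaged score $s_{w^k}=\sum_fw^k(f)s_f$. We always have $s_{w^k}\ge\tau/2$ and $\max_as_{w^k}(x,a)\ge1/K$. The *disagreement* of $w=(w^1,\dots,w^N)$ is

$$d_w(x)=\max_{a,k,l}\big(s_{w^k}(x,a)-s_{w^l}(x,a)\big).$$

It is convex in $w$.

Fix a cyclic order on $\mathcal A$. A *sweep of order $n$* begins with one idle step, in which a fixed joint action is played. It continues with one *block* of $C$ steps for each pair $(a_0,i)\in\mathcal A\times\{1,\dots,n\}$. In that block, at state $x$, player $k$ *intends* the first joint action $a$, in cyclic order from $a_0$, for which

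$$s_{w^k}(x,a)\ge\frac{i}{Kn}.$$

It then plays its own component of $a$.

**Lemma 2.1.** *Let $n\ge1/\tau$ and fix $x$ and $a$. Among the $Kn$ blocks, at state $x$:*

1. *all players intend $a$ in at least $n\min_ks_{w^k}(x,a)$ blocks;*
2. *player 1 intends $a$ in at most $K^2n\,s_{w^1}(x,a)$ blocks;*
3. *the intentions differ in at most $K^2(Kn\,d_w(x)+1)$ blocks.*

**Proof** Let $s=\min_ks_{w^k}(x,a)$, so that $Kns\ge1$. All players intend $a$ when $a_0=a$ and $i\le Kns$. This gives $\min\{n,\lfloor Kns\rfloor\}\ge ns$ blocks.

Player 1 can intend $a$ only when $i\le Kn\,s_{w^1}(x,a)$, which proves the second claim.

Intentions can differ only if, for some $b$, the threshold lies in $(\min_ks_{w^k}(x,b),\max_ks_{w^k}(x,b)]$. For each $b$ and $a_0$, this happens for at most $Kn\,d_w(x)+1$ values of $i$. □

We measure errors with a loss that discounts clearly suboptimal actions. Put $z(x,a)=\tau+g(x,a)$ and $u_f=g_f-g$, and define

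$$\phi_z(u)=\frac{u^2}{z+|u|},\qquad\Phi(v)=\int\sum_a\phi_{z(x,a)}\big(v(x,a)\big)\,d\mu(x).$$

The function $\phi_z(u)$ is convex in $u$, increasing in $|u|$ and decreasing in $z$. It satisfies $|u|-z\le\phi_z(u)\le|u|$, and $\phi_z(\lambda u)\le\lambda^2\phi_z(u)$ for $\lambda\ge1$.

**Lemma 2.2.** *At every $(x,a)$,*

$$(s_f-s_{Q^*})^2\le\frac{6\phi_z(u_f)}\tau,\qquad s_f\,g\le2\tau+6\phi_z(u_f),\qquad s_{w^k}\ge\frac{\tau}{2z+\sum_fw^k(f)\phi_z(u_f)}.$$

**Proof** Write $u=u_f$, so that $s_f=\tau/(z+u)$. If $|u|\le z/2$, then $s_fg\le2\tau$ and

$$(s_f-s_{Q^*})^2\le\frac{4\tau^2u^2}{z^4}\le\frac{4u^2}{\tau z}\le\frac{6\phi_z(u)}\tau.$$

If $|u|>z/2$, then $6\phi_z(u)\ge z\ge\max\{\tau,g\}$, and the first two bounds hold because scores lie in $[0,1]$. The third bound follows from $z+u\le2z+\phi_z(u)$ and Jensen's inequality. □

In a block where the intentions agree, the team plays the intention of player 1. Elsewhere the gap is at most 1. Hence the first inequality in (1.1) and Lemmas 2.1 and 2.2 bound the conditional expected regret of a sweep by

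$$c\Big(1+n\tau+n\sum_fw^1(f)\Phi(u_f)+n\,\mu(d_w)\Big).\tag{2.1}$$

ATP runs in epochs $e=1,2,\dots$. Epoch $e$ makes two sweeps of order $n_e=2^{e-1}\lceil1/\tau\rceil$, both with the weights $w_e$. The initial weights are uniform. The first sweep determines which functions are retained. The second is used to choose $w_{e+1}$, which is supported on the retained functions.

### 2.2 Learning the game

Summing over the blocks of the first sweep, let

$$\mathcal L(h,f)=\sum_t\Big(h(X_t,A_t)-R_t-\gamma\max_bf(X_{t+1},b)\Big)^2.$$

Player $k$ *retains* those $f\in\mathcal F^k$ for which

$$\mathcal L(f,f)\le\min_{h\in\mathcal G^k}\mathcal L(h,f)+\ell,\tag{2.2}$$

and retains all of $\mathcal F^k$ if there are none. This test is taken from [3, 12]. It controls the residual $\delta_f=f-\mathbf Hf$, and the next lemma converts residuals into gap errors.

**Lemma 2.3.** *With $\Lambda=33KC^2/(1-\gamma)^2$, we have $\Phi(u_f)\le\Lambda\,\Phi(\delta_f)$.*

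**Proof** Define

$$D(x)=\big|\max_af(x,a)-V^*(x)\big|,\qquad\zeta=\sup_{x,a}\int D\,d\mathsf P_a(x,\cdot),\qquad y(x)=\max_a\big(|\delta_f(x,a)|-g(x,a)\big).$$

Then $y\ge0$ and $|f-Q^*|\le|\delta_f|+\gamma\zeta$. We have $\max_af-V^*=\max_a(f-Q^*-g)$, and $g$ vanishes at an optimal action. Therefore $D\le y+\gamma\zeta$. Integrating gives $\zeta\le C\mu(y)/(1-\gamma)$. Moreover,

$$|u_f|\le D+|f-Q^*|\le|\delta_f|+y+2\zeta.$$

By convexity and scaling,

$$\phi_z(u_f)\le3\phi_z(\delta_f)+3\phi_\tau(y)+\frac{12C^2}{(1-\gamma)^2}\,\mu\big(\phi_\tau(y)\big).$$

At an action attaining $y(x)$ we have $|\delta_f|\ge\max\{g,y\}$. There,

$$\phi_z(\delta_f)\ge\frac{\delta_f^2}{\tau+2|\delta_f|}\ge\frac{\phi_\tau(y)}2.$$

Hence $\mu(\phi_\tau(y))\le2\Phi(\delta_f)$. Summing the bound on $\phi_z(u_f)$ over $a$ and integrating completes the proof. □

The quality of the data depends on the current weights. As in [18], we handle this by induction over epochs.

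**Lemma 2.4.** *Let $\Lambda'=320CN\Lambda^2$. There are events $E_1\supseteq E_2\supseteq\cdots$ with $\mathbb P[E_e]\ge1-e/T^2$ such that $E_e$ is determined before the first block of the second sweep of epoch $e$. On $E_e$, every player retains $Q^*$ in epoch $e$, and every retained $f$ satisfies*

$$\Phi(u_f)\le\frac{\Lambda'\ell}{n_{e+1}\tau}.$$

**Proof** Fix an epoch and write $n=n_e$ and $w=w_e$. Take $f\in\mathcal F^k$ and $h\in\mathcal F^k\cup\mathcal G^k$, and put $\Delta_t=(h-\mathbf Hf)(X_t,A_t)$. The target $R_t+\gamma\max_bf(X_{t+1},b)$ lies in $[0,1]$. Let $\xi_t$ be its deviation from its conditional mean. Then

$$\mathcal L(h,f)-\mathcal L(\mathbf Hf,f)=\sum_t(\Delta_t^2-2\Delta_t\xi_t).$$

By Hoeffding's lemma, $\exp\sum_t(2\Delta_t\xi_t-\Delta_t^2/2)$ has mean at most 1. So, except with probability $\exp(-\ell)$,

$$\mathcal L(h,f)-\mathcal L(\mathbf Hf,f)\ge\tfrac12\sum_t\Delta_t^2-\ell.\tag{2.3}$$

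Let $S_j\in[0,C]$ be the sum of $\delta_f^2(X_t,A_t)$ over block $j$, and let $\bar S_j$ be its mean given the history before that block. We have $\exp(-v)\le1-v/2$ on $[0,1]$, so $\exp\sum_j(\bar S_j/2-S_j)/C$ has mean at most 1. Thus, except with probability $\exp(-\ell)$,

$$\sum_j\bar S_j\le2\sum_jS_j+2C\ell.\tag{2.4}$$

Let $E_e$ be the event that (2.3) and (2.4) hold for all $k,f,h$ in the first $e$ epochs. Each epoch involves at most $3NM^2$ inequalities, which gives the stated probability.

We now work on $E_e$. Inequality (2.3) with $f=Q^*$ shows that $Q^*$ passes the test. If $f$ passes, then (2.3) with $h=f$ gives $\sum_jS_j\le4\ell$, so $\sum_j\bar S_j\le10C\ell$. The second inequality in (1.1) and Lemma 2.1 then give

$$n\int\sum_a\delta_f^2\,\min_ks_{w^k}\,d\mu\le10C\ell.$$

Put $\psi=\sum_k\sum_hw^k(h)\phi_z(u_h)$. By Lemma 2.2,

$$\int\sum_a\frac{\delta_f^2}{2z+\psi}\,d\mu\le\frac{10C\ell}{n\tau}.$$

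We also have $\int\sum_a\psi\,d\mu\le N\Lambda'\ell/(n\tau)$. For $e>1$ this follows from the induction hypothesis. For $e=1$ it follows from $\Phi(u_h)\le K$ and $n_1\tau\le2$.

For any $\kappa\in(0,1]$,

$$\phi_z(\delta_f)\le\kappa\psi+\frac2\kappa\cdot\frac{\delta_f^2}{2z+\psi}.$$

Indeed, either $|\delta_f|\le\kappa\psi$, or $2z+\psi\le(2/\kappa)(z+|\delta_f|)$. Taking $\kappa=1/(4N\Lambda)$ and applying Lemma 2.3,

$$\Phi(u_f)\le\Big(\frac{\Lambda'}4+80CN\Lambda^2\Big)\frac{\ell}{n\tau}=\frac{\Lambda'\ell}{2n\tau}.\qquad\square$$

### 2.3 Learning to coordinate

The players now look for weights whose averaged scores nearly coincide. They use a distributed multiplicative-weights procedure, in the spirit of [10, 13]. Its second-order term is governed by the small error established in Lemma 2.4, so statistical accuracy and comparisons reduce the disagreement multiplicatively.

Let $n=n_e$, $J=\min\{m,n\}$ and $\eta=\min\{1,\tau\sqrt{n/J}\}$. Let $v_1^k$ be uniform on the functions retained by player $k$. After the second sweep, the players repeat the following for $j=1,\dots,J$.

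1. Each player $k$ announces $s_{v_j^k}(x,a)$, rounded down to a multiple of $1/T$, for every $a$ and each of the $C$ states $x$ of block $j$ of that sweep.
2. With a fixed rule for ties, they select the state $x_j$, the action $a_j$ and the players $k\ne l$ that maximize the announced score of $k$ minus that of $l$.
3. Player $k$ multiplies $v_j^k(f)$ by $\exp(-\eta s_f(x_j,a_j))$. Player $l$ multiplies $v_j^l(f)$ by $\exp(\eta s_f(x_j,a_j))$. Both renormalize, and the other players keep their weights. This defines $v_{j+1}$.

Finally, they set $w_{e+1}=\frac1J\sum_{j\le J}v_j$.

**Lemma 2.5.** *If $n=n_e\le T$, then*

$$\mathbb E\big[\mathbf 1_{E_e}\,\mu(d_{w_{e+1}})\big]\le c\left(\frac\ell J+\frac{\ell}{\tau\sqrt{nJ}}\right).$$

**Proof** On $E_e$, the potential $\Psi_j=-\sum_k\log v_j^k(Q^*)$ is nonnegative and $\Psi_1\le N\ell$. Let $y_f=(s_f-s_{Q^*})(x_j,a_j)\in[-1,1]$. Using $\exp(v)\le1+v+v^2$ for $|v|\le1$,

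$$\begin{aligned}\Psi_{j+1}-\Psi_j&=\log\sum_fv_j^k(f)\exp(-\eta y_f)+\log\sum_fv_j^l(f)\exp(\eta y_f)\\&\le-\eta\,\big(s_{v_j^k}-s_{v_j^l}\big)(x_j,a_j)+\eta^2\sum_{i=1}^N\sum_fv_j^i(f)\,y_f^2.\end{aligned}$$

Although they are computed later, the weights $v_j$ are determined by the history before block $j$. Condition on that history.

The selected difference of scores is at least the average of $d_{v_j}$ over the block, minus $2/T$. By (1.1), its conditional mean is at least $\mu(d_{v_j})/C-2/T$.

Bound the last double sum by adding it over all states of the block and all actions. By (1.1) and Lemmas 2.2 and 2.4, its conditional mean is at most $c\ell/(n\tau^2)$.

Summing over $j$ gives

$$\frac1J\sum_{j\le J}\mathbb E\big[\mathbf 1_{E_e}\,\mu(d_{v_j})\big]\le c\left(\frac{\ell}{\eta J}+\frac{\eta\ell}{n\tau^2}+\frac1T\right).$$

The claim follows from the choice of $\eta$, the inequality $J\le T$ and the convexity of $d_w$. □

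Figure 1 summarizes the algorithm. When the budget is too small, the announcements are conveyed through play, as in multi-player bandits [5]. Each bit then takes one step, in which the speaker plays its first or second action.

> **Initialization:** Let $w_1^k$ be uniform on $\mathcal F^k$.
>
> **For** $e=1,2,\dots$:
>
> 1. **Learning the game:** Play a sweep of order $n_e$ with $w_e^k$. Retain the functions that pass (2.2).
> 2. **Learning to coordinate:** Play a second sweep with $w_e^k$. Make $\min\{m,n_e\}$ comparisons to obtain $w_{e+1}^k$.

Figure 1: ATP, as run by player $k$.

**Theorem 2.6.** *Let $T\ge2$ and $0\le B\le T$. Suppose that*

1. *the game has coverage constant $C$;*
2. *every player has a private representation of size $M$.*

*Then ATP, with parameters depending only on $T,B,M,N,K$ and $C$, respects the budget $B$ and satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le c\,(\log T)^3\,\min\Big\{T^{3/5}\ell^{2/5},\ T^{3/4}\ell^{1/2}B^{-1/4}\Big\}.$$

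**Proof** We may assume $\ell\le T$, since otherwise the bound is trivial. Set

$$b_T=NCK(1+\log_2T)^2,\qquad m_0=\lceil T^{3/5}\ell^{2/5}\rceil,$$

$$m=\max\{m_0,\lfloor B/b_T\rfloor\},\qquad\tau=\ell^{1/2}(Tm)^{-1/4}.$$

Then $m\le T$ and $T^{-1/2}\le\tau\le1$.

Only epochs with $n_e\le T$ can begin by time $T$, and there are at most $1+\log_2T$ of them. Their announcements take at most $mb_T$ bits in total. The probability that one of the corresponding events $E_e$ fails is at most $1/T$, which contributes at most 1 to the expected regret.

The sweeps of the first epoch last at most $c/\tau$ steps. For the sweeps of epoch $e+1$, apply (2.1) on $E_e$, together with Lemmas 2.4 and 2.5 and the inequality $n_e/J\le T/m$. The expected regret of all sweeps is at most

$$c\log T\left(T\tau+\frac\ell\tau\sqrt{\frac Tm}+\frac{T\ell}m\right)\le c\log T\cdot\ell^{1/2}T^{3/4}m^{-1/4}.\tag{2.5}$$

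Here the first two terms are equal, and they dominate the third because $m\ge T^{1/3}\ell^{2/3}$.

If $B\ge m_0b_T$, the announcements fit within the budget. Then $m\ge\max\{m_0,B/(2b_T)\}$, and (2.5) gives the result. Otherwise $m=m_0$, and conveying the announcements through play adds at most $m_0b_T$ to the regret. The total is then at most $c(\log T)^2T^{3/5}\ell^{2/5}$. Since $B<m_0b_T$, this also implies the second bound in the minimum. □

Two consequences are immediate.

- If the players are known to share one representation, each can compute all the announcements. Then (2.5) holds with $m=T$ at no cost, and the regret is $\tilde O(\sqrt{T\ell})$.
- For $B=0$, restart ATP with horizons $2,4,8,\dots$. Markov's inequality and the Borel–Cantelli lemma give $\mathrm{Reg}(T)=o(T^{3/5+\varepsilon})$ with probability 1, for every $\varepsilon>0$.

## 3 A matching lower bound

We now construct games in which the two classes have a function in common, but the players cannot find it. The proof combines rectangle and information arguments from set disjointness [4], strong data processing [2, 11], and a chain of types as in the electronic mail game [17].

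We write $\mathrm{Ent}$, $I$ and $\mathrm{TV}$ for entropy, mutual information and total variation distance. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the fact that, if $\xi_1,\xi_2,\dots$ are independent given $O$, then

$$\sum_iI(\xi_i;\Pi\mid O)\le\mathrm{Ent}(\Pi\mid O).\tag{3.1}$$

### 3.1 The games

Let $0\le B\le T$, with $T$ larger than a suitable absolute constant. Set

$$B'=B+T^{3/5}\log T,\quad\nu=\lceil40000B'\rceil,\quad L=\lceil2000(T\nu)^{1/4}\rceil,\quad q=\Big\lceil\frac{T}{100L}\Big\rceil.$$

Then $B'\le2T$, $L=O(\sqrt T)$, $q\le T^{3/5}$ and $\nu/L^2\le10^{-4}$.

There are $T^3$ states, and $X_1,X_2,\dots$ are independent and uniform. Thus $C=1$. For an integer $y$, let $p(y)$ be $y/L^2$ clipped to $[-1/4,1/4]$, and let $r_y$ be the payoff matrix in Figure 2.

| | $0$ | $1$ |
|---|---|---|
| $0$ | $1/2$ | $0$ |
| $1$ | $0$ | $1/2+p(y)$ |

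Figure 2: The payoff matrix $r_y$.

A *sign* is a uniform element of $\{-1,1\}$. Independently for each state $x$, draw:

- a level $U_x^1$, uniform among the $2L$ odd integers in $(-2L,2L)$;
- a sign $\sigma_x$, which defines a second level $U_x^2=U_x^1+\sigma_x$;
- for each $i\le T^2$, an entry $Y^1_{x,i}$ equal to $U_x^1$ plus $\nu$ fresh signs;
- for each $j\le T^2$, an entry $Y^2_{x,j}$ equal to $U_x^2$ plus $\nu-1$ fresh signs.

Write $Y^k_i$ for column $i$ of the table $Y^k$. To *plant* a common column, choose $i^*$ and $j^*$ independently and uniformly, and overwrite $Y^1_{i^*}$ by $W=Y^2_{j^*}$. The reward at $(x,a)$ is $1-\gamma$ times a Bernoulli variable with mean $r_{W_x}(a)$.

For columns $y$ and $y'$, define

$$f_{y,y'}(x,a)=(1-\gamma)\,r_{y_x}(a)+\frac{\gamma}{T^3}\sum_{x'}\max_br_{y'_{x'}}(b).$$

Let $\mathcal F^k=\{f_{y,y}\}$ and $\mathcal G^k=\{f_{y,y'}\}$, where $y,y'$ range over the columns of $Y^k$. We have $Q^*=f_{W,W}$ and $\mathbf Hf_{y,y}=f_{W,y}$. These are therefore representations of size $T^4$, and each is a function of its owner's table.

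Fix a strategy with budget $B$. Its *stopped version* follows it until the $q$-th step with $A_t^1\ne A_t^2$. From then on, both players play $0$ and send nothing. We run the stopped version under three laws:

- $\mathbb P$, with a planted column and the rewards above;
- $\mathbb P'$, with a planted column and rewards generated from $r_{U^1_x}$ in place of $r_{W_x}$;
- $\mathbb P_0$, with no planted column and rewards generated from $r_{U_x^1}$.

Let $\Pi$ be the transcript of actions and messages. Let $\Omega$ collect $U^1$, the states $X_1,\dots,X_T$, all random bits of the players, and the uniform variables that generate the rewards.

Under $\mathbb P'$ and $\mathbb P_0$, the rewards are functions of $\Omega$ and the actions. Given $\Omega$, the strategy is thus a deterministic protocol with inputs $Y^1$ and $(\sigma,Y^2)$. The inputs consistent with any partial transcript form a product set, or *rectangle*. Under $\mathbb P_0$ the two inputs are independent given $\Omega$, and so they remain independent given any partial transcript.

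### 3.2 What the history reveals

The players observe $2T$ action bits. The first lemma shows that these bits carry little information as long as the players mostly coordinate.

**Lemma 3.1.** *Under $\mathbb P_0$, $\mathrm{Ent}(\Pi\mid\Omega)\le4B'$.*

**Proof** Given $\Omega$ and the transcript so far, $A_t^1$ and $A_t^2$ are independent bits, with means $p_1$ and $p_2$, say. They differ with probability

$$\epsilon_t=p_1(1-p_2)+p_2(1-p_1)\ge\min\{p_k,1-p_k\},\qquad k=1,2.$$

Their joint entropy is therefore at most $2\epsilon_t(1+\log(1/\epsilon_t))$. This function is concave and increasing on $[0,1]$, and stopping ensures $\sum_t\mathbb E_0[\epsilon_t]\le q$. Each message bit adds at most $\log2$. By the chain rule and Jensen's inequality,

$$\mathrm{Ent}(\Pi\mid\Omega)\le B+2q\big(1+\log(T/q)\big)\le4B'.\qquad\square$$

**Lemma 3.2.** *The laws of $(\Omega,\Pi)$ under $\mathbb P'$ and $\mathbb P_0$ are within total variation distance $0.02$.*

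**Proof** The law of $\Omega$ is the same in both cases. Condition on it. Under $\mathbb P_0$, every column of either table then has the same law $\lambda$.

Consider a transcript $\pi$ with $\mathbb P_0[\pi]>0$ and rectangle $\mathcal R^1\times\mathcal R^2$. Let $\alpha_i$ and $\beta_j$ be the laws of $Y_i^1$ and $Y_j^2$ under $\mathbb P_0$ given $\pi$. Then

$$\begin{aligned}\mathbb P'[\pi\mid i^*=i,\,j^*=j]&=\sum_y\mathbb P_0[\mathcal R^1\mid Y_i^1=y]\;\mathbb P_0[\mathcal R^2,\,Y_j^2=y]\\&=\mathbb P_0[\pi]\sum_y\frac{\alpha_i(y)\beta_j(y)}{\lambda(y)}\\&\ge\mathbb P_0[\pi]\,\big(1-\mathrm{TV}(\alpha_i,\lambda)-\mathrm{TV}(\beta_j,\lambda)\big).\end{aligned}$$

The last step applies $uv\ge\min\{u,1\}+\min\{v,1\}-1$ to the densities $\alpha_i/\lambda$ and $\beta_j/\lambda$. The distance we seek is therefore at most the average over $i,j$ of

$$\mathbb E_0\big[\mathrm{TV}(\alpha_i,\lambda)+\mathrm{TV}(\beta_j,\lambda)\big].$$

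From here on we work under $\mathbb P_0$.

The columns of $Y^1$ are independent given $\Omega$. By (3.1), Lemma 3.1 and Pinsker's inequality, $\mathrm{TV}(\alpha_i,\lambda)$ averages at most $\sqrt{2B'}/T$.

Draw an extra column $Z$, with $Z_x$ equal to $U_x^2$ plus $\nu-1$ fresh signs. Let $\beta$ be its law given $(\Omega,\Pi)$. The columns of $Y^2$ are independent given $(\Omega,\sigma)$, so

$$\sum_jI(Y^2_j;\Pi\mid\Omega,\sigma)\le4B'.$$

The law of $Z$ given $(\Omega,\sigma,\Pi)$ equals that of $Y_j^2$ given $(\Omega,\sigma)$. By Pinsker's inequality and convexity, $\mathrm{TV}(\beta_j,\beta)$ also averages at most $\sqrt{2B'}/T$.

It remains to compare $\beta$ with $\lambda$. Fix $\Omega$ and let $S_x=Z_x-U_x^1$. This is a sum of $\nu$ signs, one of which is $\sigma_x$, so $\mathbb E_0[\sigma_x\mid S_x]=S_x/\nu$.

Let $D$ be any variable independent of $S_x$ given $\sigma_x$, and put $b=\mathbb E_0[\sigma_x\mid D]$. Given $D$, the law of $S_x$ has density $1+bS_x/\nu$ with respect to its marginal. Its Kullback–Leibler divergence from the marginal is at most the $\chi^2$-divergence, which equals $b^2/\nu$. The corresponding divergence for $\sigma_x$ is at least $b^2/2$. Hence

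$$I(D;S_x)\le\frac2\nu\,I(D;\sigma_x).$$

The pairs $(\sigma_x,S_x)$ are independent, and $S_{<x}$ is obtained from $\sigma_{<x}$ by adding independent noise. Consequently,

$$I(\Pi;S)=\sum_xI(\Pi,S_{<x};S_x)\le\sum_xI(\Pi,\sigma_{<x};S_x)\le\frac2\nu\sum_xI(\Pi,\sigma_{<x};\sigma_x)=\frac2\nu\,I(\Pi;\sigma).$$

Averaging over $\Omega$ and using Lemma 3.1, we get $\mathbb E_0[\mathrm{TV}(\beta,\lambda)]\le\sqrt{4B'/\nu}\le0.01$. The total is at most $0.01+2\sqrt{2B'}/T\le0.02$. □

### 3.3 The cost of coordination

Without a common column, players who rarely miscoordinate cannot respond to the state. To make this precise, let $\Theta$ be the fraction of steps $t\le T$ at which $A_t^1=\mathbf 1\{U^1_{X_t}>0\}$.

**Lemma 3.3.** $\mathbb E_0[\Theta]\le0.53$.

**Proof** Fix $t$ and let $\{k,l\}=\{1,2\}$. Let $O^k$ consist of $U^k$, $Y^k$, the players' random bits and $X_1,\dots,X_{t-1}$. Let $\Pi_t$ consist of the actions, rewards and messages that precede the revelation of $X_t$. These take at most $3T+B\le4T$ bits.

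Given $O^k$, the levels $U_x^l$ are independent, and the law of each depends only on $U_x^k$. By (3.1),

$$\sum_xI(U_x^l;O^k,\Pi_t\mid U_x^k)=\sum_xI(U_x^l;\Pi_t\mid O^k)\le4T.$$

The state $X_t$ is uniform and independent of these variables, and $A_t^k$ is a function of $(O^k,\Pi_t,X_t)$. Writing $u^k=U^k_{X_t}$, we obtain

$$I(u^l;A_t^k\mid u^k)\le\frac4{T^2}.$$

Let $h^k(u)=\mathbb P_0[A_t^k=1\mid u^k=u]$. By Pinsker's inequality, $h^k(u^k)$ differs from $\mathbb P_0[A_t^k=1\mid u^1,u^2]$ by at most $\sqrt2/T$ on average. Therefore

$$\mathbb E_0\big|h^1(u^1)-h^2(u^2)\big|\le\mathbb P_0[A_t^1\ne A_t^2]+\frac3T.$$

The pair $(u^1,u^2)$ is a uniformly chosen edge of the path on $\{-2L,\dots,2L\}$, which has $4L$ edges. Summing along the path shows that $\max h^1-\min h^1$ is at most $4L$ times the right-hand side. Since $u^1$ is positive with probability $1/2$,

$$\mathbb P_0\big[A_t^1=\mathbf 1\{u^1>0\}\big]\le\frac12+2L\Big(\mathbb P_0[A_t^1\ne A_t^2]+\frac3T\Big).$$

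Averaging over $t$ gives $\mathbb E_0[\Theta]\le\frac12+2L(q+3)/T\le0.52+8L/T\le0.53$. □

**Theorem 3.4.** *There are absolute constants $c_0>0$ and $T_0$ with the following property. Let $T\ge T_0$, $0\le B\le T$ and $\gamma\in[0,1)$. For every strategy with budget $B$, there are a two-player game with two actions per player and coverage constant $1$, and private representations of size $T^4$, such that*

$$\mathbb E[\mathrm{Reg}(T)]\ge c_0\,(1-\gamma)\,\frac{T^{3/4}}{(B+T^{3/5}\log T)^{1/4}}.$$

**Proof** The laws $\mathbb P$ and $\mathbb P'$ differ only in the rewards for the joint action $(1,1)$. The Bernoulli means involved lie in $[1/4,3/4]$, so the divergence contributed by step $t$ is at most $6(W_{X_t}-U^1_{X_t})^2/L^4$. Its expectation is $6\nu/L^4$.

By the chain rule and Pinsker's inequality, the two laws of the levels, tables and play are within total variation distance $\sqrt{3T\nu/L^4}\le0.01$. Since $\Theta\in[0,1]$ is a function of $(\Omega,\Pi)$, Lemmas 3.2 and 3.3 give

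$$\mathbb E[\Theta]\le0.56.\tag{3.2}$$

Let $(1-\gamma)\rho$ be the expected regret of the original strategy, averaged over the planted games. Each step with $A_t^1\ne A_t^2$ costs at least $(1-\gamma)/2$. So the original and stopped versions differ with probability at most $2\rho/q\le200L\rho/T$.

Call $x$ *clear* if $|U^1_x|\ge L/5$ and $|W_x-U_x^1|\le L/10$. By Chebyshev's inequality, $X_t$ fails to be clear with probability at most

$$0.1+\frac1{2L}+\frac{100\nu}{L^2}\le0.12.$$

At a clear state, $W_x$ has the sign of $U_x^1$ and $|p(W_x)|\ge1/(10L)$. There, any joint action with $a^1\ne\mathbf 1\{U_x^1>0\}$ costs at least $(1-\gamma)/(10L)$. It follows that

$$\mathbb E[\Theta]\ge0.88-\frac{10L\rho}T-\frac{200L\rho}T.$$

Comparing with (3.2) gives $\rho\ge T/(700L)$. Some planted game has regret at least this average, and the definition of $L$ gives the stated bound. □

Theorems 2.6 and 3.4 together determine the minimax rate.

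**Corollary 3.5.** *Fix $\gamma$, $C\ge1$, $K\ge4$ and $\omega\ge4$. Consider the games with at most $K$ joint actions and coverage constant $C$, with private representations of size $T^\omega$. Uniformly over $0\le B\le T$, the minimax expected regret with budget $B$ is*

$$\frac{T^{3/4}}{(B+T^{3/5})^{1/4}}$$

*up to factors polylogarithmic in $T$. In particular, it is $\tilde\Theta(T^{3/5})$ without communication.*

## 4 Discussion

We close with three remarks.

First, the history of play does suffice for coordination under compact representations, but it is polynomially less effective when they are private. The hard games have independent states, public rewards and exactly realizable classes. The loss therefore comes neither from exploring the state-space nor from approximation error. It is the cost of bringing individually accurate estimates into agreement. Theorem 3.4 covers every strategy, including any extension of CQL or adaptive play to function approximation.

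Second, ATP uses an agreed order on joint actions and deliberate signalling. It is more prearranged than the emergent coordination sought in [14], and we make no claim about its behavior with teammates who follow other rules. Whether a rule as simple as adaptive play attains the exponent $3/5$ is open.

Third, the bounds match in $T$ and $B$ only. We have not shown that the dependence on $\log M$, $K$, $C$ or $\gamma$ is optimal, and ATP enumerates its function classes. The upper bound relies on the coverage condition (1.1). Without it, the players would also have to agree on how to explore, and the exponent could be larger.
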